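# Exact designs for tensor product regression — asymptotic Bayesian D-optimality of uniform random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how $n$ design points should be placed in periodic tensor product regression with a fixed number $d\ge2$ of covariates, when $n\to\infty$ in proportion to the effective number of parameters. For Gaussian errors, and Gaussian priors whose spectrum decreases along hyperbolic crosses, we determine to first order the largest information that any exact design, sequential or not, can provide. Independent uniform points attain it. We also obtain the limiting value of the classical exact D-optimal design problem for hyperbolic cross polynomials; for saturated designs it is $1/e$. For mixed Sobolev balls of order $k\ge1$, with average noise variance at most a fixed multiple (possibly zero) of the target risk, we find the asymptotically exact minimax sample size of uniform random sampling. In this regime no design attains Pinsker's bound, and none saves as much as half of the observations.

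Keywords and phrases: Nonparametric regression, exact designs, D-optimality, minimax designs, hyperbolic cross, Marchenko–Pastur law

AMS Subject Classifications: Primary 62K05; Secondary 62G08, 41A63, 60B20

## 1 Introduction

Suppose that an experimenter chooses points $t_1,\dots,t_n$ in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and observes

$$Y_i=g(t_i)+\sigma(t_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $\varepsilon_i$ are independent standard normal variables and $g$ is an unknown smooth function.

For one covariate, Müller (1984) found locally optimal design densities for kernel estimators, and Cheng, Hall and Titterington (1998) developed a sequential procedure. Biedermann and Dette (2000), whose paper is our starting point, maximized the asymptotic integrated mean squared error of a kernel estimator under integral bounds on $(g^{(k)})^2$ and $\sigma^2$. They proved that the uniform density is minimax. Golubev (1992) showed that over a Sobolev ball no sequential design is asymptotically better than the equidistant one, whose risk is given by the constant of Pinsker (1980).

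These results identify a good design *density*. They do not say how to place the points, since a lattice, a net and an independent sample all have the same density. The placement matters to first order when the number of observations per estimated parameter stays bounded, that is, when the noise variance is comparable with the risk. For trigonometric regression in one variable the best placement is obvious: if $n$ is at least the number of parameters, equidistant points reproduce the information matrix of the uniform measure exactly.

We show that the situation is very different in tensor product models with two or more covariates. These are the models behind interaction splines and product covariance kernels [see Wahba (1990)], and their relevant frequencies form a hyperbolic cross. Let $N$ be its size and let $n/N\to\alpha\in(0,\infty)$.

1. For the Bayesian D-criterion of Lindley (1956) and Shewry and Wynn (1987), with a prior spectrum that decreases along hyperbolic crosses, no design improves to first order on independent uniform points (Theorem 3.1). The competitors are arbitrary. They include lattices, nets, sparse grids and sequential designs.
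2. For the classical D-criterion and $n\ge N$, the efficiency of the best exact design relative to the uniform measure tends to $e^{-1}(1-1/\alpha)^{1-\alpha}$ (Corollary 3.3).
3. Consider the tensor product version of the $L^2$-class of Biedermann and Dette, with average noise variance at most $\nu$ times the target risk. Pinsker's bound asks for $\nu D$ observations, where $D$ is the number of degrees of freedom of his filter. Uniform random sampling needs $(1+\nu+o(1))D$. Every design needs more than Pinsker's number by a positive multiple of $D$, and more than half of what random sampling needs (Theorem 4.1).

The first two results are sharp. In the third the constant is exact for random sampling, but for the best design we obtain only bounds.

Earlier work on hyperbolic crosses mostly concerns rates [see Dũng, Temlyakov and Ullrich (2018) and Krieg and Ullrich (2026)]. Krieg (2019) showed that noiseless randomized sampling attains the order of the approximation numbers, whose asymptotic constants are due to Kühn, Sickel and Ullrich (2015). The limits below are those of Marchenko and Pastur (1967). They are familiar for random spreading sequences [Verdú and Shamai (1999)] and for ridge regression with random features [Dicker (2016)]. They also occur for random trigonometric matrices when $d\to\infty$ [Nordio, Chiasserini and Viterbo (2008)]. Our main point is that, for the determinant, these formulas bound *every* point set in a fixed dimension. The closest statement in spirit that we know is that of Hoehner and Kur (2025), who prove that random antipodal partial coverings of high dimensional spheres are asymptotically optimal for a certain range of the number of caps.

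Section 2 analyses random sampling. Section 3 contains the main theorem, and Section 4 treats the minimax problem.

## 2 Asymptotic representation of the information and the risk under uniform random sampling

Fix $d\ge2$. For $j\in\mathbb Z^d$ put $e_j(t)=\exp(2\pi{\rm i}\,j\cdot t)$ and $r(j)=\prod_a\max(1,|j_a|)$. The hyperbolic cross $\Gamma(W)=\{j:r(j)\le W\}$ has

$$N=N(W)\sim 2^dW(\log W)^{d-1}/(d-1)! \tag{2.1}$$

elements. Limits are taken as $W\to\infty$ with $n/N\to\alpha\in(0,\infty)$. Constants $C$ depend only on the fixed parameters of the problem.

A *profile* is a nonincreasing function $\chi:(0,\infty)\to[0,\infty)$ with $\chi(y)\le Cy^{-\tau}$ for some $\tau>1$. It is *simple* if it is bounded and vanishes for $y>1$. Put $x_j=\chi(r(j)/W)$. By (2.1), $N(yW)/N\to y$, so sums over $j$ divided by $N$ converge to integrals over $y$.

For a design $t_1,\dots,t_n$ define the unit vectors $u_j=n^{-1/2}(e_j(t_i))_{i\le n}$, and

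$$K_x=\sum_jx_ju_ju_j^*,\qquad b_j=u_j^*(I+K_x)^{-1}u_j,\qquad \Phi(A)=\log\det(I+A).$$

Suppose that $\sigma$ is constant and that $g$ is a real stationary Gaussian field whose Fourier coefficients have variances $\sigma^2x_j/n$. Then $\frac12\Phi(K_x)$ is the information of the experiment, which is the Bayesian D-criterion. The posterior covariance depends only on the points used. Hence the information of a sequential design is the expectation of the same expression. For example, the product spectrum $r(j)^{-\tau}$ corresponds to $\chi(y)=y^{-\tau}$ and $W=(n/\sigma^2)^{1/\tau}$.

Let $\beta\in(0,1]$ be the unique solution of

$$\alpha(1-\beta)=\int_0^\infty\frac{\beta\chi}{1+\beta\chi}\,dy, \tag{2.2}$$

and put

$$\Psi(\chi,\alpha)=\int_0^\infty\log(1+\beta\chi)\,dy+\alpha(\beta-1-\log\beta). \tag{2.3}$$

**Lemma 2.1** *Let $\chi$ be simple and let the $t_i$ be independent and uniform. Put $c=\beta\chi/(1+\beta\chi)$, $c_j=c(r(j)/W)$ and $\zeta=\alpha^{-1}\int c^2$.*

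*(a) $Eb_j=\beta/(1+\beta x_j)+o(1)$, uniformly in $j\in\mathbb Z^d$.*

*(b) $E\Phi(K_x)/N\to\Psi(\chi,\alpha)$.*

*(c) The estimator $\hat g=n^{-1/2}\sum_jx_j\{u_j^*(I+K_x)^{-1}Y\}e_j$ satisfies, uniformly in $g=\sum\theta_je_j\in L^2$ and $\sigma\in L^2$,*

$$E\|\hat g-g\|_2^2=\frac{\sum_j(1-c_j)^2|\theta_j|^2+\zeta\|\sigma\|_2^2}{1-\zeta}+o(1)\big(\|g\|_2^2+\|\sigma\|_2^2\big).$$

**Proof:** (a) Apply the embedding $H^{1/4}(\mathbb T)\subset L^4(\mathbb T)$ in each variable and use Minkowski's inequality. This gives $\|f\|_4^4\le CW\|f\|_2^4$ for $f$ with spectrum in $\Gamma(W)$.

Consider the Gaussian field with spectrum $x_j/n$, observed with unit noise. Its posterior covariance $\mathcal C$, given any set of points, satisfies $\|\mathcal C(t,\cdot)\|_2^2\le C/n$. One more observation at $t'$ lowers the posterior variance at $t$ by at most $|\mathcal C(t,t')|^2$. Let $v(t)$ be the posterior variance given $t_1,\dots,t_{n-1}$. The Efron–Stein inequality gives

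$${\rm Var}\,v(t)\le n\cdot CW/n^2\to0,$$

because $W=o(N)$ for $d\ge2$. The mean $\bar v=Ev(t)$ does not depend on $t$.

Let $\Delta$ be $e_j$ minus the posterior mean computed from the data $e_j(t_1),\dots,e_j(t_{n-1})$. Then $\|\Delta\|_2\le C$. Block inversion and exchangeability give

$$Eb_j=E\int\frac{\bar e_j\Delta}{1+v},\qquad \int\bar e_j\Delta=1-x_jb_j+\frac{x_j|\Delta(t_n)|^2}{n(1+v(t_n))}.$$

Hence $Eb_j=\bar\beta(1-x_jEb_j)+o(1)$ uniformly in $j$, where $\bar\beta=1/(1+\bar v)$. Moreover $\bar v=n^{-1}\sum_jx_j(1-x_jEb_j)+o(1)$. So $\bar\beta$ satisfies (2.2) up to $o(1)$, and $\bar\beta\to\beta$.

(b) We have $\frac d{ds}\Phi(sK_x)=\sum_jx_ju_j^*(I+sK_x)^{-1}u_j$. The right side of (2.3) is stationary in $\beta$ at the solution of (2.2). Therefore (a), applied to $s\chi$, shows that the expected derivative divided by $N$ tends to $\frac d{ds}\Psi(s\chi,\alpha)$. Integrate over $0<s<1$.

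(c) The law of the design is translation invariant. Thus the expected squared error due to $g$ is a diagonal quadratic form in the $\theta_j$, and the part due to the noise is a multiple of $\|\sigma\|_2^2$.

Let $b_j(s)$ correspond to the profile $\chi/(1+s\chi)$, for $s$ near $0$. The squared error for $g=e_j$ and $\sigma=0$ is $1-2x_jb_j+b_j'(0)$, where

$$b_j'(0)=u_j^*\Theta u_j,\qquad \Theta=(I+K_x)^{-1}K_{x^2}(I+K_x)^{-1}.$$

By the Woodbury formula $b_j(s)$ is concave. We may therefore differentiate the limit in (a), uniformly in $j$. Equation (2.2) gives $\beta'(0)=\zeta/(1-\zeta)$, so

$$Eb_j'(0)=c_j^2+(1-c_j)^2\frac\zeta{1-\zeta}+o(1).$$

This yields the coefficient of $|\theta_j|^2$. The coefficient of $\|\sigma\|_2^2$ is $E\,{\rm tr}\,\Theta/n$. As the points are distinct, this is the limit of the averages of $Eb_j'(0)$ over large cubes of indices $j$. It therefore equals $\zeta/(1-\zeta)+o(1)$. □

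## 3 Optimal designs maximizing the information

**Theorem 3.1** *Let $d\ge2$, let $\chi$ be a profile, and let $n/N\to\alpha\in(0,\infty)$. Then*

$$\frac1N\max_{t_1,\dots,t_n}\Phi(K_x)\longrightarrow\Psi(\chi,\alpha).$$

*For independent uniform points, $\Phi(K_x)/N$ converges in probability to the same limit.*

The proof is a replacement argument in the manner of Lindeberg. The hyperbolic cross consists of rows in the first coordinate, and their lengths range over many scales. A shift of the frequencies leaves $\Phi$ unchanged. A shift of intermediate size hardly affects the long rows, while it randomizes the short ones. This allows us to average out the rows one layer at a time. Pairs of abnormally close design points obstruct the argument, and we deal with them first.

Let $\mathbb H=\{s\in\mathbb R^d:\sum s_a=1\}$ and $\mathbb S=\{s\in\mathbb H:s\ge0\}$. Normalize Lebesgue measure on $\mathbb H$ by $|\mathbb S|=1$. For $j\in\Gamma(W)$ define $s(j)\in\mathbb S$ by

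$$s_a(j)=\log_W\max(1,|j_a|),\qquad a\ge2.$$

Thus $s(j)$ depends only on the row $(j_2,\dots,j_d)$, and within this row $|j_1|\le W^{s_1(j)}$. A row has $2W^{s_1}+O(1)$ elements, so $s(j)$ is asymptotically uniform on $\mathbb S$.

For a pair $(i,l)$ of design points let $\Delta_a$ be the distance in $\mathbb T$ between their $a$th coordinates. Put

$$\kappa_a=\min\{1,\log_W(1/\Delta_a)\},\qquad \rho=\sum_a\kappa_a-1,\qquad J=\{s\in\mathbb H:s\le\kappa\}.$$

If $\rho>0$, then $J$ is a simplex of measure $\rho^{d-1}$. It consists of the scales at which the model cannot distinguish the two points. In this section constants $C$ do not depend on the auxiliary parameter $\eta$, or on the parameters chosen after it.

**Lemma 3.2** *Let $\chi$ be simple and $0<\eta<1$. There is $T\ge1$ such that for every $\rho_0>0$ there is a finite partition of $\mathbb S$ into polytopes, called tiles, with the following property. For all large $W$ and every design there are functions $f_i:\mathbb S\to[0,1]$, constant on tiles, such that the vectors $\tilde u_j={\rm diag}(f_i(s(j)))\,u_j$ satisfy*

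$$\Phi(K_x)\le\Phi\Big(\sum_jx_j\tilde u_j\tilde u_j^*\Big)+C\eta N, \tag{3.1}$$

*and*

$$\sum_{(i,l)\ {\rm active}}\rho^{2d-2}\le Tn. \tag{3.2}$$

*Here $(i,l)$ is called active if $\rho\ge\rho_0$ and $f_i(s)>0$ for some $s\in J\cap\mathbb S$.*

**Proof:** Let $Q$ be a large integer, to be fixed in step (3), and let $B=\lceil W^{1/Q}\rceil$. For $m\in\mathbb N_0^d$ divide the torus into boxes with sides $B^{-m_a}$. Let $P_m$ be the $n\times n$ matrix with entry one for two points in the same box, and zero otherwise. It is positive semidefinite.

The tiles are the level sets of $m(s)=(\lceil Qs_a\rceil+1)_a$. The function $e_j$ varies by $O(1/B)$ on a box of type $m(s(j))$.

Call a design point a *boundary point* if one of its coordinates is within $2B^{-q-1}$ of the grid $B^{-q}\mathbb Z$ for some $0\le q\le Q$. Translating the design does not change $K_x$ or the distances. By averaging over translations we may assume that there are $o(n)$ boundary points.

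(1) *Definition of the weights.* For a tile with index $m$, and for $\vartheta\in[\frac12,1]^{d-1}$, put

$$V_\vartheta=Q^{1-d}\int_0^QP_{m+(0,\lfloor y\vartheta\rfloor)}\,y^{d-2}dy,\qquad f^\vartheta=(I+\eta^4V_\vartheta)^{-1}\mathbf 1.$$

The partitions in this integral are nested. Add their boxes one at a time, beginning with the smallest. By the Sherman–Morrison formula, each box multiplies the entries of the solution in that box by a common factor in $(0,1]$. Hence $0\le f^\vartheta\le1$.

Let $f$ be the average of $f^\vartheta$ over $\vartheta$. From $\eta^4V_\vartheta f^\vartheta=\mathbf 1-f^\vartheta$ we obtain

$$(f^\vartheta)^*V_\vartheta f^\vartheta\le(f^\vartheta)^*V_\vartheta\mathbf 1\le\eta^{-4}n. \tag{3.3}$$

For $s\in\mathbb H$ define

$$U_i(s)=\sum_l\big(\min_a(\kappa_a(i,l)-s_a)-3/Q\big)_+^{d-1}.$$

If $i$ is not a boundary point and $m'_a\le Q\kappa_a(i,l)-1$ for all $a$, then $i$ and $l$ share a box of type $m'$. For such $i$, and $s$ in the tile, it follows that $U_i(s)\le(d-1)(V_\vartheta\mathbf 1)_i$. Consequently

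$$\sum_{i\ \text{not boundary}}\int_{\mathbb S}f_i(s)U_i(s)\,ds\le C\eta^{-4}n. \tag{3.4}$$

(2) *The removed part carries little information.* Let $h_j$ be ${\rm diag}(\mathbf 1-f(s(j)))u_j$, with $e_j$ replaced by its value at the centre of each box of type $m=m(s(j))$. We claim that

$$\Phi\Big(\sum_{j\in\Gamma(W)}h_jh_j^*\Big)\le C\eta^2N. \tag{3.5}$$

Let $\mathcal E_q$ denote entrywise multiplication by $P_{(q,0,\dots,0)}$. This extracts diagonal blocks, so it increases $\Phi$ by Fischer's inequality. Put

$$G=Q^{1-d}\sum_{m'\in\{0,\dots,3Q\}^{d-1}}P_{(0,m')},\qquad\text{so that}\quad{\rm tr}\,G\le Cn.$$

The image of $y^{d-2}dy\,d\vartheta$ under $(y,\vartheta)\mapsto y\vartheta$ has density at most $\log2$. Hence the average of $V_\vartheta$ is at most $C\mathcal E_{m_1}G$ in the semidefinite order.

Multiplication by the modified $e_j$ is unitary and commutes with every $V_\vartheta$. The Cauchy–Schwarz inequality and (3.3) therefore give

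$$|\xi^*h_j|^2\le C\eta^4\,\xi^*(\mathcal E_{m_1}G)\xi\quad\text{for all vectors }\xi,$$

and so

$$h_j^*(I+\eta^2\mathcal E_{m_1}G)^{-1}h_j\le C\eta^2. \tag{3.6}$$

Start from the matrix $\eta^2G+\sum h_jh_j^*$. For $q=1,2,\dots,Q+1$ in turn, apply $\mathcal E_q$ to the whole matrix, and then delete the terms with $m_1=q$. By concavity, each deleted term lowers $\Phi$ by at most the left side of (3.6). The matrix that remains at the end has trace at most $C\eta^2n$. This proves (3.5).

(3) *The energy bound.* Fix $i$ and let $H_i=\{s\in\mathbb H:U_i(s)>\eta^{-6}\}$. For each pair $(i,l)$ with $\rho\ge\rho_0$, let

$$J^+=\{s\in\mathbb H:s\le\kappa+\mathbf 1/Q\}.$$

This simplex contains every tile that meets $J$. All these sets lie in a fixed bounded part of $\mathbb H$. Call the pair *bad* if $|J^+\setminus H_i|<\theta|J^+|$, and *good* otherwise.

We use a theorem of Solyanik (1993) [see also Hagelstein and Parissis (2014)]. For a set $H\subset\mathbb R^{d-1}$ of finite measure, the union of all axis-parallel boxes $R$ with $|R\setminus H|<\theta|R|$ has measure at most $(1+\epsilon_d(\theta))|H|$, where $\epsilon_d(\theta)\to0$ as $\theta\to0$. By the density theorem this union contains almost all of $H$.

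Every $s\in J^+$ is a corner of a parallelepiped in $J^+$ of measure at least $|J^+|/C$. Its edges increase a coordinate $a$ maximizing $\kappa_a-s_a$ and decrease one other coordinate. So we can apply Solyanik's theorem in $d$ coordinate systems. It yields $\theta=\theta(\eta,d)>0$ with

$$\Big|\bigcup_{l:\,(i,l)\ {\rm bad}}J^+\setminus H_i\Big|\le\eta^2. \tag{3.7}$$

Set $f_i$ to zero on every tile that meets the simplex $J$ of a bad pair $(i,l)$. Set $f_i$ to zero everywhere if $i$ is a boundary point. By (3.4) and (3.7), this reduces $\sum_i\int_{\mathbb S}f_i$ by at most $C\eta^2n$. Thus $u_j=\tilde u_j+h_j+r_j$ with $\sum_j\|r_j\|^2\le C\eta^2N$, and

$$u_ju_j^*\le(1+\eta)\tilde u_j\tilde u_j^*+\frac4\eta(h_jh_j^*+r_jr_j^*).$$

The function $\Phi$ is monotone and subadditive, $\Phi(A)\le{\rm tr}A$, and $\Phi(\lambda A)\le\lambda\Phi(A)$ for $\lambda\ge1$. So (3.1) follows from (3.5).

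Every active pair is now good. Choose $Q\ge16d^2/(\theta\rho_0)$. Outside a subset of $J^+$ of relative measure at most $\theta/2$, we then have

$$\min_a(\kappa_a-s_a)-3/Q\ge\theta\rho/(4d^2).$$

Hence each good pair contributes at least $\theta^d\rho^{2d-2}/C$ to the integral $\int_{\mathbb H\setminus H_i}U_i$, which is at most $C\eta^{-6}$. This gives (3.2), with $T$ independent of $\rho_0$. □

**Proof of Theorem 3.1:** Let $\chi$ be simple. We show that for every $z>0$, uniformly over designs,

$$\Phi(K_x)\le\sum_j\{\log(1+zx_j)-z\omega_j\}+n\log\Big(1+\frac1n\sum_j\omega_j\Big)+o(N),\qquad \omega_j=\frac{x_j}{1+zx_j}. \tag{3.8}$$

This takes four steps, and a fifth deduces the theorem. Fix $\eta$ and take $T$ from Lemma 3.2. Sums over pairs run over active pairs. For matrices, $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Recall that $\Phi$ is concave, and 1-Lipschitz in the trace norm.

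(1) *Choice of scales.* There is a finite list of pairs $(\delta,\ell)$, depending only on $\eta$, $T$ and $d$, with $\ell\le\delta\le\eta$ and $1/\ell\in\mathbb N$, such that (3.2) implies

$$\sum_{\ell^2\le\rho\le\delta}\rho^{2d-2}\le\eta^4n, \tag{3.9}$$

$$\sum_{\rho\ge\ell^2}\rho^{2d-2}\min(1,\ell/\rho)\le\eta^2\delta^{2d-2}n/T \tag{3.10}$$

for at least one pair in the list.

To see this, let $\ell$ run through the numbers $2^{-5^m}$. The intervals $[\ell^2,\sqrt\ell\,]$ are disjoint, and the pairs with $\rho>\sqrt\ell$ contribute at most $\sqrt\ell\,Tn$ to (3.10). So for each $\delta$ there is a finite set of candidates $\ell\le\delta$, one of which satisfies (3.10). Put $\delta_1=\eta$, and let $\delta_{m+1}$ be the cube of the smallest candidate for $\delta_m$. One of the first $\lceil T/\eta^4\rceil$ intervals $(\delta_{m+1},\delta_m]$ contributes at most $\eta^4n$ to (3.2). This gives (3.9).

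Apply Lemma 3.2 with $\rho_0$ equal to the smallest $\ell^2$ in the list, and then select $(\delta,\ell)$. The list is finite, so the remainders below are uniform over designs.

(2) *Layers and shifts.* For $p=1,\dots,1/\ell$ put

$$E_p=\{s\in\mathbb S:(p-1)\ell<s_1\le p\ell-\ell^2\},\qquad K_p=\sum_{s(j)\in E_p}x_j\tilde u_j\tilde u_j^*,\qquad K_{>p}=\sum_{p'>p}K_{p'}.$$

The frequencies outside all layers contribute trace at most $C\eta N$, and we discard them.

The triangle function $\varphi_b(t)=(1-2W^b|t|)_+$ on $\mathbb T$ is the Fourier transform of the probability distribution

$$q_b(m)=\frac1{2W^b}\,{\rm sinc}^2\Big(\frac{\pi m}{2W^b}\Big),\qquad m\in\mathbb Z.$$

Let $v_p$ have law $q_{p\ell}$, and let $\mathcal U_p={\rm diag}(\exp(2\pi{\rm i}\,v_pt_{i1}))$. This random unitary shifts the first frequency coordinate by $v_p$. In steps (2) to (4), $E$ denotes expectation over the shifts.

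The rows in $K_{>p}$ have unimodal weights. Apart from total weight $o(N)$, they are much longer than $W^{p\ell}$. Thus

$$E\,{\rm tr}\,|\mathcal U_pK_{>p}\mathcal U_p^*-K_{>p}|=o(N). \tag{3.11}$$

The rows of layer $p$ are much shorter than $W^{p\ell}$. Put $w=\int\chi/(1+z\chi)$ and define the positive semidefinite matrix

$$X_p(i,l)=\frac{wN}n\,\varphi_{p\ell}(\Delta_1)\int_{E_p}f_i(s)f_l(s)\prod_{a\ge2}\varphi_{s_a}(\Delta_a)\,ds.$$

Then

$${\rm tr}\,\Big|E\sum_{s(j)\in E_p}\omega_j\,\mathcal U_p\tilde u_j\tilde u_j^*\mathcal U_p^*-X_p\Big|=o(N). \tag{3.12}$$

To prove (3.12) it suffices to compare the two frequency measures in total variation, tile by tile. In the first measure a row has mass asymptotic to $2wW/\prod_{a\ge2}|j_a|$, and the shift distributes this mass asymptotically according to $q_{p\ell}$. For the second, note that

$$\log W\int q_b(m)\,db\sim\frac1{2|m|}$$

whenever $\log_W|m|$ stays in the interior of the range of integration, at a fixed distance from its ends. By (2.1), the row masses then agree asymptotically outside a set of mass $o(N)$. The total masses also agree up to $o(N)$, and (3.12) follows.

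(3) *The averaged layers.* Define $V_0=0$ and

$$V_p=E\,\mathcal U_pV_{p-1}\mathcal U_p^*+X_p.$$

The expectation multiplies each entry by $\varphi_{p\ell}(\Delta_1)$. Nonzero entries of $X_p$ and $V_p$ belong to active pairs with $\rho\ge\ell^2$ and $\Delta_1\le W^{-p\ell}$. They satisfy

$$X_p(i,l)\le C|E_p\cap J|\le C\rho^{d-2}\min(\ell,\rho),\qquad V_p(i,l)\le\sum_{p'}X_{p'}(i,l)\le C\rho^{d-1}.$$

Hence (3.10) gives

$$\sum_p\|X_p\|_2^2\le C\eta^2\delta^{2d-2}n/T. \tag{3.13}$$

An entry of $\mathcal U_pV_{p-1}\mathcal U_p^*$ has variance $V_{p-1}(i,l)^2(1-\varphi_{p\ell}(\Delta_1)^2)$. This is at most $CW^{-\ell}\rho^{2d-2}$ unless

$$W^{-(p+1)\ell}<\Delta_1\le W^{-(p-1)\ell}. \tag{3.14}$$

Each pair satisfies (3.14) for at most two values of $p$. Let $S_p$ be the set of endpoints of the active pairs that satisfy (3.14) and have $\rho>\delta$. Write

$$\mathcal U_pV_{p-1}\mathcal U_p^*-E\,\mathcal U_pV_{p-1}\mathcal U_p^*=Z_p+Z_p',$$

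where $Z_p'$ consists of the entries in $S_p\times S_p$. By (3.2) and (3.9),

$$\sum_p|S_p|\le4T\delta^{2-2d}n,\qquad \sum_pE\|Z_p\|_2^2\le C\eta^4n+o(n). \tag{3.15}$$

(4) *Replacing one layer.* Let $F_p=\Phi(K_{>p}+V_p)$, and put

$$A=I+K_{>p}+\mathcal U_pV_{p-1}\mathcal U_p^*,\qquad \bar A=EA.$$

Let $H$ be the matrix with columns $\sqrt{x_j}\,\mathcal U_p\tilde u_j$, $s(j)\in E_p$. Unitary invariance, (3.11) and concavity yield

$$F_{p-1}\le\log\det\bar A+E\,\Phi(H^*A^{-1}H)+o(N). \tag{3.16}$$

The matrices $A$ and $H$ depend on the same shift, and we must decouple them. Let $\Pi$ be the orthogonal projection onto $\bar A^{-1}\mathbb C^{S_p}$. It is not random, it has rank $|S_p|$, and $Z_p'\bar A^{-1}(I-\Pi)=0$. The Hermitian matrix

$$\Lambda=A^{-1}-\bar A^{-1}=-A^{-1}(Z_p+Z_p')\bar A^{-1}$$

has norm at most one, and satisfies $\|\Lambda(I-\Pi)\|_2\le\|Z_p\|_2$. Thus $\Lambda-\Pi\Lambda\Pi$ has norm at most $2$ and Hilbert–Schmidt norm at most $2\|Z_p\|_2$. Let $\Pi'$ be its spectral projection for the eigenvalues above $\eta$. Then

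$$A^{-1}\le\bar A^{-1}+\Pi+\eta I+2\Pi',\qquad {\rm rank}\,\Pi'\le4\|Z_p\|_2^2/\eta^2.$$

Subadditivity of $\Phi$ and the inequality $\log(1+y)\le\sqrt y$ give

$$\Phi(H^*A^{-1}H)\le\Phi(H^*(\bar A^{-1}+\Pi)H)+\eta\,{\rm tr}K_p+\frac C\eta\|Z_p\|_2\sqrt{{\rm tr}K_p}.$$

To the first term on the right apply Hadamard's inequality, and then the tangent bound

$$\log(1+x_jb)\le\log(1+zx_j)+\omega_j(b-z).$$

By (3.12), its expectation is at most

$$\sum_{s(j)\in E_p}\{\log(1+zx_j)-z\omega_j\}+{\rm tr}(\bar A^{-1}X_p)+{\rm tr}(\Pi X_p)+o(N).$$

Since $\bar A\ge I$ and $y\le\log(1+y)+y^2/2$,

$$\log\det\bar A+{\rm tr}(\bar A^{-1}X_p)\le\log\det(\bar A+X_p)+\tfrac12\|X_p\|_2^2=F_p+\tfrac12\|X_p\|_2^2.$$

Inserting these estimates in (3.16), we obtain

$$\begin{aligned}F_{p-1}-F_p\le{}&\sum_{s(j)\in E_p}\{\log(1+zx_j)-z\omega_j\}+\tfrac12\|X_p\|_2^2+\sqrt{|S_p|}\,\|X_p\|_2\\&+\eta\,{\rm tr}K_p+\frac C\eta E\|Z_p\|_2\sqrt{{\rm tr}K_p}+o(N).\end{aligned}$$

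Now sum over $p$. By (3.13), (3.15) and the Cauchy–Schwarz inequality, the error terms add up to at most $C\eta N+o(N)$. The terms in braces are nonnegative, so their sum may be extended to all $j$.

At one end of the telescoping sum, (3.1) gives $\Phi(K_x)\le F_0+C\eta N$. At the other end ${\rm tr}V_{1/\ell}\le wN$, so $F_{1/\ell}\le n\log(1+wN/n)$. Since $\sum_j\omega_j=wN+o(N)$ and $\eta$ is arbitrary, (3.8) follows.

(5) *Conclusion.* Take $z=\beta$ in (3.8). By (2.2), the right side is $N\Psi(\chi,\alpha)+o(N)$. Lemma 2.1(b) shows that random designs attain this bound in expectation. As the bound holds for every design, they also attain it in probability.

For a general profile let $\chi_L=\min(\chi,L)1_{(0,L]}$, with weights $x^L_j$. This profile becomes simple when $W$ is replaced by $LW$, and that substitution does not change $N\Psi$ asymptotically. For every design,

$$0\le\Phi(K_x)-\Phi(K_{x^L})\le\sum_j\log(1+x_j-x_j^L).$$

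Since $N(yW)\le Cy(1+\log_+y)^{d-1}N$, the right side divided by $N$ tends to $\int\log(1+\chi-\chi_L)$. As $L\to\infty$ this integral tends to zero, and $\Psi(\chi_L,\alpha)\to\Psi(\chi,\alpha)$. □

Let $M=(u_j^*u_l)_{j,l\in\Gamma(W)}$ be the information matrix of the linear model with frequencies in $\Gamma(W)$. In approximate design theory the uniform measure is D-optimal, with $M=I$. So $(\det M)^{1/N}$ is the D-efficiency of an exact design.

**Corollary 3.3** *Let $d\ge2$, $n\ge N$ and $n/N\to\alpha\in[1,\infty)$. Then*

$$\max_{t_1,\dots,t_n}(\det M)^{1/N}\longrightarrow e^{-1}(1-1/\alpha)^{1-\alpha},$$

*where the limit is $1/e$ for $\alpha=1$.*

**Proof:** For $\chi=L\,1_{(0,1]}$ we have $\log\det M\le\Phi(K_x)-N\log L$. Use (3.8) and let $L\to\infty$. The upper limit of $N^{-1}\log\det M$ is then at most

$$\log z-1+\alpha\log(1+1/(\alpha z)).$$

Let $z\downarrow1-1/\alpha$ to get the upper bound.

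Conversely, for independent uniform points the Cauchy–Binet formula and orthonormality give $E\det M=\prod_{i<N}(1-i/n)$. The $N$th root of this product has the stated limit. □

Both results fail for $d=1$. There equidistant points give $M=I$ whenever $n\ge N$.

## 4 Designs minimizing the maximum integrated mean squared error

Fix $k\ge1$ and $\nu\ge0$. For a target risk $R>0$ consider the class of real functions

$$\mathcal F=\Big\{(g,\sigma)\ \Big|\ g=\sum_j\theta_je_j,\ \ \sum_jr(j)^{2k}|\theta_j|^2\le1,\ \ \int\sigma^2(t)\,dt\le\nu R\Big\}.$$

Let $n_*$ be the smallest $n$ for which some design and some estimator achieve

$$\sup_{\mathcal F}E\|\hat g-g\|_2^2\le R.$$

The design may be sequential and randomized. Let $n_U$ be the smallest such $n$ for independent uniform points. Put

$$W=\Big(\frac{2k+1}R\Big)^{1/(2k)},\qquad D=\frac k{k+1}N(W),\qquad \gamma=\frac{2k}{2k+1}.$$

Pinsker's filter $c_j=(1-(r(j)/W)^k)_+$ satisfies

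$$\sum_jc_j\sim D,\qquad\sum_jc_j^2\sim\gamma D,\qquad \frac RD\sum_jr(j)^{2k}\frac{c_j}{1-c_j}\to1. \tag{4.1}$$

In this notation Pinsker's bound, which is exact in the white noise model, corresponds to $\nu D$ observations.

**Theorem 4.1** *Let $d\ge2$, $k\ge1$ and $\nu\ge0$ be fixed, and let $R\to0$. Then*

$$n_U\sim(1+\nu)D, \tag{4.2}$$

$$\liminf\frac{n_*}D\ge\max\Big\{\frac\gamma{\log(1+\gamma/\nu)},\ \frac{2k+2}{(2k+1)^{1+1/(2k)}}\Big\}, \tag{4.3}$$

*where the first expression is zero for $\nu=0$. In particular, $\liminf n_*/D>\nu$ and $\limsup n_U/n_*<2$.*

**Proof:** (1) *Upper bound in (4.2).* We first build a pilot estimator by the multilevel method of Krieg (2019). Fix $\delta>0$, let $A=\lceil2\cdot4^k\rceil$, and start from the estimate zero. For each $m\ge0$ with $2^m\le\delta W$, take $AN(2^m)$ new uniform observations. Add to the estimate the empirical Fourier expansion of their residuals over $\Gamma(2^m)$.

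The mean squared errors $\mathsf e_m$ satisfy $\mathsf e_{-1}\le1$ and

$$\mathsf e_m\le4^{-km}+(\mathsf e_{m-1}+\nu R)/A.$$

Hence $\mathsf e_m\le2\cdot4^{-km}+\nu R$. The final estimator $\tilde g$ uses at most $C\delta N$ observations, has spectrum in $\Gamma(\delta W)$, and has risk at most $C_\delta R$.

Now take $n\sim(1+\epsilon)(1+\nu)D$ further observations. Modify Pinsker's filter to equal $1-\delta'$ on $\Gamma(\delta W)$, where $0<\delta'<\delta^k$. For small $\delta$, the modified filter $c$ arises in Lemma 2.1 from $\beta=1-\alpha^{-1}\int c>0$ and $\chi=c/(\beta(1-c))$.

Apply part (c) of that lemma to $g-\tilde g$. Outside $\Gamma(\delta W)$ we have $(1-c_j)^2\le(1-\gamma)R\,r(j)^{2k}$. The maximum risk is therefore at most

$$R\,\frac{1-\gamma+\zeta\nu+C_\delta\delta'^2}{1-\zeta}+o(R).$$

For small $\delta$, (4.1) gives $\zeta(1+\nu)<\gamma$. Choosing $\delta'$ small then makes the fraction less than one.

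(2) *Priors.* Each lower bound uses a stationary Gaussian prior with $O(N)$ nonzero variances $\lambda_j=O(R/N)$, and with $\limsup\sum r(j)^{2k}\lambda_j<1$. By Chebyshev's inequality, with probability tending to one $g$ lies in the Sobolev ball and satisfies $\|g\|_2^2\le CR$. Project any estimator onto this $L^2$-ball. Since $E\|g\|_2^4=O(R^2)$, the exceptional event contributes $o(R)$. So the minimax risk is at least the Bayes risk minus $o(R)$.

For a sequential design, the Bayes risk is an average of the Bayes risks of fixed designs. We may also assume $n/N\to\alpha\in(0,\infty)$, by passing to subsequences and adding observations if necessary.

In steps (3) and (4) we use

$$\lambda_j=(1-\epsilon)\frac RD\min\Big\{\frac{c_j}{1-c_j},\frac1\epsilon\Big\},\qquad\sigma^2=\nu R,\qquad x_j=\frac{n\lambda_j}{\sigma^2},$$

where $c_j$ is Pinsker's filter. This prior is admissible by (4.1).

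(3) *Lower bound in (4.2).* Let $\nu>0$ and $p=n\beta/\sigma^2$. By Lemma 2.1(a) and (2.2), the Bayes risk $\mathcal B$ of random sampling and the sample size satisfy

$$\mathcal B=\sum_j\frac{\lambda_j}{1+p\lambda_j}+o(R),\qquad n=p\sigma^2+\sum_j\frac{p\lambda_j}{1+p\lambda_j}+o(N).$$

For $\epsilon=0$ and $p=D/R$, these expressions are asymptotically $R$ and $(1+\nu)D$. The first is strictly decreasing in $pR/D$, and the second is strictly increasing. Thus $\lim n/D<1+\nu$ implies $\liminf\mathcal B/R>1$ for small $\epsilon$.

Now let $\nu=0$ and $\lim n/D<1$. Add artificial noise of variance $\nu'R$. The same formulas give, for a suitable fixed $\epsilon$, that $p\le D/R$ and $\liminf\mathcal B/R\ge1+\epsilon_1$, with $\epsilon_1>0$ independent of $\nu'$.

With noise, the data reduce the prior variance by ${\rm tr}((I+K_x)^{-1}K_{\lambda x})$. Without noise they reduce it by ${\rm tr}(K_x^+K_{\lambda x})$, where $K_x^+$ is the Moore–Penrose inverse. The expected difference is at most

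$$\max_j\lambda_j\,\Big(n-\sum_jx_jEb_j\Big)\le\frac{\nu'R}\epsilon+o(R).$$

Let $\nu'\to0$.

(4) *The first bound in (4.3).* Let $\nu>0$, and let $\Sigma_j$ be the posterior variance of $\theta_j$ under an arbitrary fixed design. Revealing the coefficients outside $\Gamma(yW)$ decreases the posterior covariance. Hence Hadamard's inequality gives, for $0<y<1$,

$$\sum_{j\in\Gamma(yW)}\log(\lambda_j/\Sigma_j)\le\Phi(K_{x1_{\Gamma(yW)}}).$$

Put $p=D/R$, $\tilde c_j=p\lambda_j/(1+p\lambda_j)$ and $D_y=\sum_{\Gamma(yW)}\tilde c_j$. Apply (3.8) with $z=\lim\nu D/n$. This yields

$$\sum_{j\in\Gamma(yW)}\log\frac{p\Sigma_j}{\tilde c_j}\ge D_y-n\log\Big(1+\frac{D_y}{\nu D}\Big)-o(N).$$

We can write $\tilde c_j=\int1\{r(j)\le yW\}\,\mu(dy)$, with a measure $\mu$ of mass at most one that does not depend on $W$. Then $\int D_y\,\mu(dy)=\sum\tilde c_j^2$. The main term on the right side above is convex in $D_y$ and vanishes at zero. Integrate against $\mu$, and use Jensen's inequality together with $p\Sigma_j\ge\tilde c_j\{1+\log(p\Sigma_j/\tilde c_j)\}$. The result is

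$$\frac DR\sum_j\Sigma_j\ge\sum_j\tilde c_j+\sum_j\tilde c_j^2-n\log\Big(1+\frac{\sum_j\tilde c_j^2}{\nu D}\Big)-o(N).$$

Let $\epsilon\to0$ and use (4.1). Risk at most $R$ then requires $n\log(1+\gamma/\nu)\ge(\gamma-o(1))D$.

(5) *The second bound in (4.3).* This is a dimension count. Let $\sigma=0$ and take

$$\lambda_j=\lambda=\frac{(1-\epsilon)R}{Ny^{2k+1}}\quad\text{on }\Gamma(yW),\qquad y=(2k+1)^{-1/(2k)}.$$

This prior is admissible. After any $n$ observations the Bayes risk is at least $\lambda(N(yW)-n)$. Hence $\liminf n_*/N\ge y-y^{2k+1}=\gamma y$, which is the claim.

(6) *The last assertions.* The first expression in (4.3) is the logarithmic mean of $\nu$ and $\nu+\gamma$. It is therefore at least $\sqrt{\nu(\nu+2/3)}$, which exceeds $\nu$ for $\nu>0$ and exceeds $(1+\nu)/2$ for $\nu\ge1/2$. The second expression increases with $k$, and equals $4/3^{3/2}>3/4$ for $k=1$. This covers $\nu\le1/2$. □

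**Example 4.2.** The upper part of Table 4.1 gives the limiting D-efficiency of the best exact design, from Corollary 3.3. The lower part gives, for $k=2$, the efficiency $n_*/n_U$ that Theorem 4.1 guarantees for uniform random sampling. None of the entries depends on $d\ge2$.

| observations per parameter $\alpha$ | 1 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| best possible D-efficiency | 0.368 | 0.637 | 0.736 | 0.828 | 0.898 | 0.950 |

| noise to risk ratio $\nu$ | 0 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| lower bound for $n_*/n_U$ | 0.80 | 0.55 | 0.68 | 0.79 | 0.89 | 0.94 |

Table 4.1. *Limiting efficiencies in tensor product regression.*

The upper part shows a loss that approximate design theory does not see, and that no placement of the points can recover. For the Bayesian D-criterion, independent uniform points already lose no more than is necessary, to first order. For the minimax integrated mean squared error, it remains open whether $n_*\sim n_U$.
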